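\documentclass{article}
\usepackage[margin=1.03in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Constant in the \emph{Stopping Time} Convergence Rate\\ of Stochastic First-order Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a stochastic first-order method can minimize a smooth convex function when its guarantee must hold in every dimension and at every stopping time $\tau$. 1. If a minimizer lies within a known distance $R$ and the noise has variance at most $\nu^2$ in each direction, the optimal rate is $(1+o(1))\,\nu R\sqrt{\log\log\tau/(8\tau)}$. 2. If $R$ is unknown, we characterize the leading constants that a single method can attain. In this case no method has the optimal order both at non-random times and at stopping times. 3. The same constants are attained when the noise has only finite variance. The upper bounds rest on a lemma showing that the bias of quadratic regularization is summable across scales.
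\end{abstract}

\section{Introduction}

A user who watches a stochastic algorithm and then decides when to halt it needs an error bound that survives this decision. Feng, Jiang, Wang and Ying \cite{FJWY} gave such bounds for smooth convex problems. Their bounds exceed the fixed-horizon rate $k^{-1/2}$ by a power of $\log k$. Here we find the smallest possible excess, including its constant, and show how it depends on what the algorithm knows.

\subsection{The Stopping Time Perspective}

At step $k$, a \emph{method} queries one stochastic gradient of $f$ at a point $y_k$ and then reports a point $x_k$. Both points may depend on earlier observations and on internal randomness. We call $U:\mathbb N_+\to[0,\infty)$ a \emph{stopping time bound} at level $\beta$ for a class of problems if, on each problem of the class,
\[
\Pr\big(f(x_\tau)-f^*\le U(\tau)\big)\ge1-\beta\qquad\text{for every finite stopping time }\tau .
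\]
This is equivalent to $\Pr(\forall k,\ f(x_k)-f^*\le U(k))\ge1-\beta$ \cite[Lemma 3]{FJWY}. If the inequality is required only for non-random $\tau$, we call $U$ a \emph{fixed time bound}. The \emph{leading constant} of a bound is
\[
c(U)=\limsup_{k\to\infty}\frac{U(k)}{\sqrt{2\ell_k/k}},\qquad \ell_k=\log\log(k+16).
\]
The normalization is that of the law of the iterated logarithm.

\subsection{State-of-the-Art Results and Limitations}

Under sub-Gaussian noise, Theorem 1 of \cite{FJWY} shows that a momentum method has the stopping time bound
\begin{equation}\label{eq:prev}
U(k)=O\Big(\big(1+\log\tfrac1\beta\big)\frac{\log k}{\sqrt k}\Big).
\end{equation}
Proposition 1 of that paper lowers $\log k$ to $\log^{(1+\varepsilon)/2}k$. The method uses the smoothness constant $L$, but not the noise level, the distance to a minimizer, or $\beta$. Li, Chen and Wang \cite{LCW} then settled the case of plain stochastic gradient descent (SGD) with deterministic steps. For eventually nondecreasing $h(k)=o(\sqrt k)$, it can attain $O(h(k)/\sqrt k)$ if and only if $\sum_j h(2^j)^{-2}<\infty$. Outside this family, the standard doubling argument gives the order $\sqrt{\ell_k/k}$; see Section \ref{sec:existing}. None of these results identifies the best bound over all methods.

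\begin{quote}
\textbf{(Q)} \emph{What is the smallest leading constant of a stopping time bound? How does it change when the distance to a minimizer is unknown, or when the noise is not sub-Gaussian?}
\end{quote}

\subsection{Our results}

Below, $R$ bounds $\|x_0-x^*\|$, $\sigma$ measures the norm of the noise, and $\nu^2$ bounds its variance in any one direction. Assumptions \ref{as:f}--\ref{as:sg} in Section \ref{sec:main} make this precise. With $\nu=\sigma$ they are the assumptions of \cite{FJWY}. For $\alpha,z\ge0$ let
\[
\Phi_\alpha(z)=\max\big\{\alpha,\ (\sqrt z-\sqrt\alpha)^2\big\}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:f}--\ref{as:sg} hold and let $\alpha\ge0$. The method of Section \ref{sec:main} with $p=1$, which uses only $L$ and $\alpha$, satisfies the following for every $\beta\in(0,1)$:
\[
\Pr\left(f(x_k)-f^*\le\Phi_\alpha(\nu R)\sqrt{\frac{2\ell_k}{k}}+C\Big(1+\log\frac1\beta\Big)\frac{\ell_k^{1/3}}{\sqrt k}\ \text{ for all }k\in\mathbb N_+\right)\ge1-\beta .
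\]
In particular the bound holds at every finite stopping time. The constant $C$ depends only on $L,\sigma,R,\alpha$.
\end{theorem}

A variant of the method does not need the sub-Gaussian assumption.

\begin{proposition}\label{prop}
Let only Assumptions \ref{as:f} and \ref{as:var} hold. The method of Section \ref{sec:main} with $p=2$, which uses $L$, $\alpha$ and $\nu$, satisfies the bound of Theorem \ref{thm:main} with $(1+\log\frac1\beta)^2$ in place of $1+\log\frac1\beta$.
\end{proposition}

The next theorem shows that $\Phi_\alpha$ cannot be improved. Fix $L>0$, $0<\nu\le\sigma$ and $\beta\in(0,\frac12)$. Let $\mathcal P(R)$ be the class of problems, in all dimensions, that satisfy Assumptions \ref{as:f}--\ref{as:sg}. Thus $\mathcal P(0)$ consists of the problems in which $x_0$ is already a minimizer.

\begin{theorem}\label{thm:lower}
Let $R>0$, and consider any method, possibly depending on $L,\nu,\sigma,R,\beta$ and the dimension. If it has a stopping time bound $U_0$ on $\mathcal P(0)$ and a fixed time bound $U_1$ on $\mathcal P(R)$, both at level $\beta$, then
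\[
\sqrt{c(U_0)}+\sqrt{c(U_1)}\ge\sqrt{\nu R}.
\]
\end{theorem}

Together these results answer \textbf{(Q)}. Table \ref{tab} compares them with earlier bounds.

\begin{corollary}\label{cor}
The following statements hold, and remain true if Assumption \ref{as:sg} is removed from the definition of $\mathcal P(R)$.
\begin{enumerate}
\item (Known distance.) The least leading constant of a stopping time bound on $\mathcal P(R)$ is $\nu R/4$. That is, the optimal rate is
\[
(1+o(1))\,\nu R\sqrt{\frac{\log\log\tau}{8\tau}} .
\]
\item (Unknown distance.) Let $\phi:[0,\infty)\to[0,\infty)$ be nondecreasing. A single method can have, for every $R\ge 0$, a stopping time bound on $\mathcal P(R)$ with leading constant at most $\phi(R)$ if and only if
\[
\sqrt{\phi(0)}+\sqrt{\phi(R)}\ge\sqrt{\nu R}\qquad\text{for all }R>0.
\]
\item (Incompatibility.) Suppose a method has a fixed time bound $O(k^{-1/2})$ on every $\mathcal P(R)$, with arbitrary dependence on $R$. Then it has no stopping time bound $O(\sqrt{\ell_k/k})$, even on $\mathcal P(0)$.
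\end{enumerate}
\end{corollary}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.45}
\caption{Dimension-free stopping time bounds at a fixed confidence level. The last three rows are optimal in the sense of Corollary \ref{cor}.}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
& $\sqrt\tau\times$ error bound & Noise & Method uses\\ \hline
\cite[Theorem 1]{FJWY} & $O(\log\tau)$ & sub-Gaussian & $L$\\ \hline
\cite[Proposition 1]{FJWY} & $O(\log^{(1+\varepsilon)/2}\tau)$ & sub-Gaussian & $L$\\ \hline
\cite{LCW} & $O(h(\tau))$, $\sum_jh(2^j)^{-2}<\infty$ & sub-Gaussian & $L,\sigma,R$\\ \hline
Doubling (Section \ref{sec:existing}) & $O(\sigma R\sqrt{\ell_\tau})$ & sub-Gaussian & $L,\sigma,R,\beta$\\ \hline
\textbf{Theorem \ref{thm:main}}, $\alpha=0$ & $(1+o(1))\,\nu R\sqrt{2\ell_\tau}$ & sub-Gaussian & $L$\\ \hline
\textbf{Theorem \ref{thm:main}}, $\alpha=\nu R/4$ & $(1+o(1))\,\nu R\sqrt{\ell_\tau/8}$ & sub-Gaussian & $L,\nu R$\\ \hline
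\textbf{Proposition \ref{prop}}, $\alpha=\nu R/4$ & $(1+o(1))\,\nu R\sqrt{\ell_\tau/8}$ & finite variance & $L,\nu,R$\\ \hline
\end{tabular}
\end{table}

\begin{remark}
Our method is not the momentum method of \cite{FJWY}, and its reported points differ from its query points. The remainder in Theorem \ref{thm:main} is smaller than the leading term only by a factor of order $\ell_k^{-1/6}$, so the optimality of the constant is an asymptotic statement. The proof of Theorem \ref{thm:lower} uses growing dimension and noise whose law changes with time, both of which the assumptions allow. We claim no lower bound for a fixed dimension or a time-invariant oracle.
\end{remark}

The upper bounds depend on the following deterministic fact.

\begin{lemma}\label{lem:path}
Let Assumption \ref{as:f} hold. For $\lambda>0$ let $u_\lambda$ minimize $F_\lambda(x)=f(x)+\frac\lambda2\|x-x_0\|^2$.
\begin{itemize}
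\item (Diameter) For all $\lambda,\lambda'>0$ we have $\|u_\lambda-x_0\|\le R$ and $\|u_\lambda-u_{\lambda'}\|\le R$.
\item (Summable bias) There is a function $\delta:(0,\infty)\to[0,R^2]$ such that
\begin{equation}\label{eq:bias}
f(x)-f^*\le2\big(F_\lambda(x)-F_\lambda(u_\lambda)\big)+\lambda\,\delta(\lambda)\qquad\text{for all }x\text{ and }\lambda,
\end{equation}
and $\sum_j\delta(\lambda_j)\le R^2$ for every positive sequence with $\lambda_{j+1}\le\lambda_j/2$.
\end{itemize}
\end{lemma}

\begin{remark}
The usual estimate charges a bias of order $\lambda R^2$ at every scale. Lemma \ref{lem:path} says that all scales share one budget $R^2$. The scales with a large bias are therefore few. They are also non-random, so a union bound over them is cheap even though the method cannot identify them.
\end{remark}

\subsection{Highlight of Contributions}

To our knowledge, these are the first matching upper and lower bounds on the leading constant for this problem, and the first description of the cost of not knowing $R$ at stopping times. With $\alpha=0$, Theorem \ref{thm:main} improves \eqref{eq:prev} under the same assumptions and with the same prior information. Its leading term involves $\nu$ rather than $\sigma$, a gain of order $\sqrt n$ for isotropic noise in $\R^n$. Proposition \ref{prop} shows that light tails have no effect on the optimal constant. Part 3 of Corollary \ref{cor} shows that a form of the ``adaptivity gap'' discussed in \cite{FJWY} is unavoidable.

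\medskip
\noindent\textbf{Paper Organization.} Section \ref{sec:main} defines the method and proves the results above. Section \ref{sec:existing} records what follows from existing bounds, and Section \ref{sec:prior} discusses related work. Appendix \ref{app} contains the auxiliary lemmas.

\section{Main Results}\label{sec:main}

By translation we take $x_0=0$, and we write $\Delta(x)=f(x)-f^*$. The method spends a vanishing fraction of its queries on computing a heavily regularized point and a lightly regularized point. It spends the other queries on comparing the two, and it reports a mixture. It has two versions, indexed by $p\in\{1,2\}$.

\medskip
\noindent\textbf{The inner solver.} For $\lambda\in(0,1]$ and $m\in\mathbb N_+$, the routine $\mathrm{SGD}(\lambda,m)$ starts at $z_1=0$ and iterates
\begin{equation}\label{eq:sgd}
z_{s+1}=z_s-\frac{4}{\lambda w_s}(g_s+\lambda z_s),\qquad w_s=s+\frac{16(L+1)}{\lambda},\qquad s=1,\dots,m,
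\end{equation}
where $g_s$ is a stochastic gradient at $z_s$. It returns $\sum_{s=1}^mw_sz_s/\sum_{s=1}^mw_s$. When $p=2$, $g_s$ is first projected onto the centered ball of radius $\sqrt m$, and $z_{s+1}$ is projected onto the centered ball of radius $m^{1/4}$.

\medskip
\noindent\textbf{The epochs.} For $j\ge1$ put
\[
h_j=1+\log j,\qquad m_j=\lceil4^jh_j^{-1/6}\rceil,\qquad\lambda_j=2^{-j}h_j^{p},\qquad\lambda_j'=2^{-j}h_j^{1/3}.
\]
Note that $\lambda'_j\le\lambda_j\le1$. Epoch $j$ first computes
\[
a_j=\mathrm{SGD}(\lambda_j,m_j),\qquad v_j=\mathrm{SGD}(\lambda_j',m_j),\qquad r_j=\|v_j-a_j\|,
\]
and then makes $4^j$ \emph{comparisons}. We number the comparisons $i=1,2,\dots$ across epochs and let $j(i)$ be the epoch of the $i$th one. With $j=j(i)$, comparison $i$ draws a fresh uniform $T_i\in[0,1]$, queries a stochastic gradient $g$ at $a_j+T_i(v_j-a_j)$, and records $Y_i=\ip{g}{v_j-a_j}$.

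\medskip
\noindent\textbf{The reported point.} Let $N$ be the number of comparisons among the first $k$ queries. If $N=0$, report $x_k=0$. Otherwise let $J=j(N)$, $\epsilon_J=2^{-J}h_J^{-1/4}$ and $G_J=\{\epsilon_J,2\epsilon_J,\dots,\lceil3h_J\rceil\epsilon_J\}$. With $\chi(x)=-\log(1-x+x^2/3)$, define
\begin{equation}\label{eq:W}
W_N=\min_{\eta\in G_J}\frac1\eta\Big(h_J+\sum_{i\le N}\psi_i(\eta)\Big),\qquad
\psi_i(\eta)=\begin{cases}\eta Y_i+\frac12\eta^2Y_i^2,&p=1,\\[2pt] \chi(\eta Y_i)+\frac13\eta^2\nu^2r_{j(i)}^2,&p=2.\end{cases}
\end{equation}
Put $S_N=\sqrt{2h_JN}$ and report
\begin{equation}\label{eq:out}
x_k=\frac1N\sum_{i\le N}\big((1-\rho_N)a_{j(i)}+\rho_Nv_{j(i)}\big),\qquad
\rho_N=\begin{cases}1,&W_N\le\alpha S_N,\\ \alpha S_N/W_N,&W_N>\alpha S_N.\end{cases}
\end{equation}

We now state the assumptions. The answer to the $k$th query is $\nabla f(y_k)+\theta_k$. The $\sigma$-algebra $\mathcal F_{k-1}$ contains everything that precedes this answer, including $y_k$.

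\begin{assumption}\label{as:f}
The function $f:\R^n\to\R$ is convex with $L$-Lipschitz gradient, and it has a minimizer $x^*$ with $\|x^*-x_0\|\le R$. We write $f^*=f(x^*)$.
\end{assumption}

\begin{assumption}\label{as:var}
For some $0<\nu\le\sigma$ and all $k$,
\[
\E[\theta_k\mid\mathcal F_{k-1}]=0,\qquad\E[\|\theta_k\|^2\mid\mathcal F_{k-1}]\le\sigma^2,\qquad\E[\theta_k\theta_k^\top\mid\mathcal F_{k-1}]\preceq\nu^2I.
\]
\end{assumption}

\begin{assumption}\label{as:sg}
For all $k$, $\E[\exp(\|\theta_k\|^2/\sigma^2)\mid\mathcal F_{k-1}]\le e$.
\end{assumption}

We analyze both versions together. Assumptions \ref{as:f} and \ref{as:var} are always in force, and Assumption \ref{as:sg} is in force when $p=1$. The letter $C$ denotes constants that depend only on $L,\sigma,R,\alpha$ and may change from line to line.

\begin{proof}[Proof of Lemma \ref{lem:path}]
Since $\nabla f(u_\lambda)=-\lambda u_\lambda$ and $\ip{\nabla f(u_\lambda)}{u_\lambda-x^*}\ge0$, we have $\ip{u_\lambda}{u_\lambda-x^*}\le0$. So every $u_\lambda$ lies in the ball whose diameter is the segment $[0,x^*]$. This proves the first claim.

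Let $\Psi(\lambda)=\min_x\{2\Delta(x)/\lambda+\|x\|^2\}$. This function is nonincreasing, takes values in $[0,R^2]$, and satisfies $\min F_\lambda=f^*+\lambda\Psi(\lambda)/2$. Put $\delta(\lambda)=\Psi(\lambda)-\Psi(2\lambda)$. The identity $f=2F_\lambda-F_{2\lambda}$ gives
\[
f(x)\le2F_\lambda(x)-\min F_{2\lambda}=2\big(F_\lambda(x)-\min F_\lambda\big)+f^*+\lambda\delta(\lambda),
\]
which is \eqref{eq:bias}. If $2\lambda_{j+1}\le\lambda_j$, then $\Psi(2\lambda_{j+1})\ge\Psi(\lambda_j)$, so $\sum_j\delta(\lambda_j)$ telescopes to at most $R^2$.
\end{proof}

The inner solver obeys a bound of a standard type, proved in Appendix \ref{app}.

\begin{lemma}\label{lem:sgd}
There is $K=K(L,\sigma,R)$ such that, for every $b\ge1$, the output $\hat z$ of $\mathrm{SGD}(\lambda,m)$ satisfies $F_\lambda(\hat z)-F_\lambda(u_\lambda)\le Kb^p/(\lambda m)$ with probability at least $1-2e^{-b}$.
\end{lemma}

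Let $\E_i$ be the conditional expectation given everything before $T_i$ is drawn. Define
\[
A_N=\sum_{i\le N}\Delta(a_{j(i)}),\qquad B_N=\sum_{i\le N}\Delta(v_{j(i)}),\qquad\mu_i=\E_iY_i,\qquad q_i=\E_iY_i^2,
\]
and $\bar\delta_J=\sum_{j\le J}2^{j-J}\delta(\lambda_j)$. We use four properties repeatedly.
\begin{itemize}
\item \textbf{(P1)} By convexity, $N\Delta(x_k)\le(1-\rho_N)A_N+\rho_NB_N$.
\item \textbf{(P2)} Integrating $\nabla f$ along the segment gives $\mu_i=f(v_{j(i)})-f(a_{j(i)})$. Hence $\sum_{i\le N}\mu_i=B_N-A_N$.
\item \textbf{(P3)} We have $\lambda_{j+4}/\lambda_j\le(1+\log5)^2/16<1/2$. Applying Lemma \ref{lem:path} to each residue class modulo $4$ gives $\sum_j\delta(\lambda_j)\le4R^2$, and so $\sum_J\bar\delta_J\le8R^2$.
\item \textbf{(P4)} If $j(N)=J$, then $2^{J-1}\le\sqrt N\le2^{J+1}$. Also $h_J\le J$, and $h_j\le h_J\le(1+J-j)h_j$ for $j\le J$.
\end{itemize}

For $b\ge1$, let $\Omega(J,b)$ be the event that, for each $j\le J$, both solver runs of epoch $j$ satisfy the inequality of Lemma \ref{lem:sgd} with $b+J-j$ in place of $b$. Its complement has probability at most $4\sum_{l\ge0}e^{-b-l}\le7e^{-b}$.

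\begin{lemma}\label{lem:cand}
Let $h=h_J$ and $b\ge1$. On $\Omega(J,b)$, every $N$ with $j(N)=J$ satisfies
\begin{gather}
A_N\le C\sqrt N\big(h^p\bar\delta_J+(b/h)^ph^{1/6}\big),\qquad B_N\le C\sqrt N\big(h^{1/3}+b^p\big),\label{eq:AB}\\
\sum_{i\le N}r_{j(i)}^2\le N\big(R+Cb^{p/2}h^{-1/4}\big)^2.\label{eq:r}
\end{gather}
If moreover $b\le2h$, then on the same event
\begin{equation}\label{eq:mom}
\sum_{i\le N}q_i\le\nu^2\sum_{i\le N}r_{j(i)}^2+CJ^{12}2^J,\qquad\text{and, when }p=1,\quad\E_iY_i^4\le CJ^{24}\ \text{ for }i\le N.
\end{equation}
\end{lemma}

\begin{proof}
Fix $j\le J$ and put $l=J-j$, so that $b+l\le b(1+l)$. We have $\lambda_jm_j\ge2^jh_j^{p-1/6}$ and $\lambda_j'm_j\ge2^j$. Thus \eqref{eq:bias} and (P4) give
\[
\Delta(a_j)\le2^{-j}\big(h^p\delta(\lambda_j)+C(1+l)^4b^ph^{1/6-p}\big),\qquad
\Delta(v_j)\le2^{-j}\big(h^{1/3}R^2+C(1+l)^2b^p\big).
\]
Strong convexity gives $\|x-u_\lambda\|^2\le2(F_\lambda(x)-F_\lambda(u_\lambda))/\lambda$, and $\lambda^2m_j\ge h_j^{1/2}$ for $\lambda\in\{\lambda_j,\lambda_j'\}$. With the diameter bound of Lemma \ref{lem:path}, this yields
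\[
r_j\le R+C(1+l)^2b^{p/2}h^{-1/4}.
\]
Epoch $j$ contributes at most $4^j=4^{J-l}$ terms to each sum. Summing over $l$ gives \eqref{eq:AB}, and Minkowski's inequality gives \eqref{eq:r}.

If $b\le2h$, the same estimates give $r_j\le CJ^3$ and $\max\{\Delta(a_j),\Delta(v_j)\}\le CJ^62^{-j}$. By convexity and smoothness, $\|\nabla f\|^2\le2L\Delta\le CJ^62^{-j}$ on the segment $[a_j,v_j]$. The noise is centered given the query, so $q_i\le\nu^2r_j^2+CJ^{12}2^{-j}$ when $j(i)=j$. Summing gives the first part of \eqref{eq:mom}. The second follows because Assumption \ref{as:sg} bounds the conditional fourth moment of the noise by $2e\sigma^4$. Both moment bounds for comparison $i$ use only the two solver runs of epoch $j(i)$.
\end{proof}

\subsection{A Super-martingale Analysis at Two Confidence Levels}

The statistic $W_N$ is an upper confidence bound for $B_N-A_N$. We need it to be valid in every epoch, which requires a failure probability of about $e^{-h_J}\approx1/J$. We need it to be tight only in the few epochs where the points $a_j$ are biased, so there a much larger failure probability is acceptable. The next lemma treats the two requirements separately.

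\begin{lemma}\label{lem:test}
Let $h=h_J$ and $1\le t\le h$.
\begin{enumerate}
\item[(a)] With probability at least $1-Che^{-h-t}$, every $N$ with $j(N)=J$ satisfies
\[
B_N-A_N\le W_N+Cth^{1/4}\sqrt N .
\]
\item[(b)] With probability at least $1-Che^{-t}$, every $N$ with $j(N)=J$ satisfies
\[
W_N\le B_N-A_N+\nu RS_N+Ct^ph^{1/4}\sqrt N .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\epsilon=\epsilon_J$. All sums run over $i\le N$. The grid $G_J$ has at most $4h$ points, and each satisfies $\eta\le4J2^{-J}$ and $1/\eta\le1/\epsilon\le2h^{1/4}\sqrt N$. Any fixed power of $J$ is at most $C\sqrt N$.

\emph{Part (a).} Lemma \ref{lem:elem} (for $p=1$) and the definition of $\chi$ (for $p=2$) give
\[
\E_ie^{-\psi_i(\eta)}\le e^{-\eta\mu_i+\eta\pi_i},\qquad
\pi_i=\begin{cases}\eta^2\,\E_i|Y_i|^3,&p=1,\\ \eta\,(q_i-\nu^2r_{j(i)}^2)/3,&p=2.\end{cases}
\]
By Lemma \ref{lem:ville} and (P2), with probability at least $1-4he^{-h-t}$, for all $N$ and all $\eta\in G_J$,
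\[
B_N-A_N\le\frac1\eta\Big(h+\sum\psi_i(\eta)\Big)+\frac t\eta+\sum\pi_i .
\]
On $\Omega(J,h+t)$, \eqref{eq:mom} gives $\sum\pi_i\le CJ^{20}\le C\sqrt N$. Now take the $\eta$ that attains the minimum in \eqref{eq:W}.

\emph{Part (b).} We work on $\Omega(J,t)$. By \eqref{eq:r} and \eqref{eq:mom}, for a large enough constant $C_0\ge1$,
\begin{equation}\label{eq:V}
\max\Big\{\nu^2\sum r_{j(i)}^2,\ \sum q_i+Nh^{-1/2}\Big\}\le V_N:=N\big(\nu R+C_0t^{p/2}h^{-1/4}\big)^2 .
\end{equation}
Note that $V_N\ge Nh^{-1/2}$ and $\epsilon V_N\le Ct^p\sqrt N$. We claim that, outside a further event of probability $Che^{-t}$,
\begin{equation}\label{eq:claim}
\frac1\eta\sum\psi_i(\eta)\le B_N-A_N+\frac\eta2V_N+Ct^ph^{1/4}\sqrt N
\end{equation}
for all $\eta\in G_J$ and all $N$ with $j(N)=J$.

Suppose $p=1$. Let $I_i$ indicate that both runs of epoch $j(i)$ satisfy the inequality defining $\Omega(J,t)$. This is known before $T_i$ is drawn. The martingale $\sum I_i(Y_i^2-q_i)$ has variance at most $CJ^{24}4^J$ at the end of epoch $J$. By Kolmogorov's maximal inequality, it exceeds $4^{J-1}h^{-1/2}$ by then with probability at most $CJ^{25}4^{-J}\le Ce^{-h}\le Ce^{-t}$. Otherwise \eqref{eq:V} gives $\sum Y_i^2\le V_N$. Next apply Lemmas \ref{lem:ville} and \ref{lem:elem} to $X_i=\epsilon Y_i-\epsilon^2Y_i^2/2$. Outside an event of probability $e^{-t}$,
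\[
\sum Y_i\le B_N-A_N+\frac\epsilon2\sum Y_i^2+\epsilon^2\sum\E_i|Y_i|^3+\frac t\epsilon\le B_N-A_N+Cth^{1/4}\sqrt N .
\]
Adding $\frac\eta2\sum Y_i^2\le\frac\eta2V_N$ gives \eqref{eq:claim}.

Suppose $p=2$. For $\eta\in G_J$ put $X_i=\frac{\epsilon}{2\eta}\chi(\eta Y_i)$. Lemma \ref{lem:elem} gives $X_i\le1$, $\E_iX_i\le\frac\epsilon2(\mu_i+\eta q_i/6)$ and $\E_iX_i^2\le\epsilon^2q_i$. By Lemma \ref{lem:ville}, outside an event of probability $4he^{-t}$, all $N$ and all $\eta\in G_J$ satisfy
\[
\frac1\eta\sum\chi(\eta Y_i)\le B_N-A_N+\Big(\frac\eta6+2\epsilon\Big)\sum q_i+\frac{2t}\epsilon .
\]
Adding $\frac\eta3\nu^2\sum r_{j(i)}^2$ and using \eqref{eq:V} gives \eqref{eq:claim} again.

Finally let $\eta^*=\sqrt{2h/V_N}$. Since $\eta^*\le2\sqrt2\,h^{3/4}2^{-J}\le3h\epsilon$, some $\eta\in G_J$ lies in $[\eta^*,\eta^*+\epsilon]$. For this $\eta$,
\[
\frac h\eta+\frac\eta2V_N\le\sqrt{2hV_N}+\frac\epsilon2V_N\le\nu RS_N+Ct^ph^{1/4}\sqrt N .
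\]
Together with \eqref{eq:W} and \eqref{eq:claim}, this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Proposition \ref{prop}]
Let $\kappa=1+\log\frac1\beta$ and $t_J=c_0(\kappa+\log h_J)$, where $c_0\ge3$ is chosen below. Call epoch $J$ \emph{biased} if $h_J^p\bar\delta_J>1$. This property is non-random, and (P3) gives
\[
\sum_{J\text{ biased}}h_J^{-2}\le8R^2 .
\]
We intersect the following events, always with $t=t_J$:
\begin{itemize}
\item $\Omega(J,h_J+t_J)$, for every $J$;
\item the event of Lemma \ref{lem:test}(a), for every $J$ with $t_J\le h_J$;
\item $\Omega(J,t_J)$ and the event of Lemma \ref{lem:test}(b), for every biased $J$ with $t_J\le h_J$.
\end{itemize}
Since $e^{-h_J}\le1/J$ and $e^{-t_J}\le e^{-c_0}\beta h_J^{-3}$, the intersection fails with probability at most
\[
Ce^{-c_0}\beta\Big(\sum_{J\ge1}\frac1{Jh_J^2}+\sum_{J\text{ biased}}\frac1{h_J^2}\Big)\le Ce^{-c_0}\beta\,(2+8R^2).
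\]
Here $C$ does not depend on $c_0$. We fix $c_0$ so that the right side is at most $\beta$, and we work on the intersection.

Take a step $k$ with $N\ge1$. Write $J=j(N)$, $h=h_J$, $t=t_J$, and drop the subscript $N$. We show that
\begin{equation}\label{eq:goal}
N\Delta(x_k)\le\Phi_\alpha(\nu R)\,S+C\big(h^{1/3}+t^ph^{1/4}\big)\sqrt N .
\end{equation}

\emph{Case 1: $t>h$.} Apply \eqref{eq:AB} with $b=h+t\le2t$ and $\bar\delta_J\le8R^2$. Both $A$ and $B$ are at most $Ct^p\sqrt N$, so (P1) gives \eqref{eq:goal}.

\emph{Case 2: $t\le h$ and $J$ is not biased.} Now \eqref{eq:AB} with $b=h+t\le2h$ gives $A\le Ch^{1/6}\sqrt N$. By \eqref{eq:out} we always have $\rho W\le\alpha S$. So (P1) and Lemma \ref{lem:test}(a) give
\[
N\Delta(x_k)\le A+\rho(B-A)\le\alpha S+Cth^{1/4}\sqrt N .
\]

\emph{Case 3: $t\le h$ and $J$ is biased.} Here \eqref{eq:AB} with $b=t$ gives $B\le C(h^{1/3}+t^p)\sqrt N$. By (P1) and Lemma \ref{lem:test}(b),
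\[
N\Delta(x_k)\le B+(1-\rho)(A-B)\le B+(1-\rho)(\nu RS-W)+Ct^ph^{1/4}\sqrt N .
\]
The middle term vanishes if $\rho=1$. Otherwise $W>0$ and $\rho=\alpha S/W$, and the AM--GM inequality gives
\[
\Big(1-\frac{\alpha S}W\Big)(\nu RS-W)=(\nu R+\alpha)S-W-\frac{\alpha\nu RS^2}{W}\le\big(\sqrt{\nu R}-\sqrt\alpha\big)^2S .
\]
This proves \eqref{eq:goal} in all cases.

Since $t^ph^{1/4}\le C\kappa^ph^{1/3}$, dividing \eqref{eq:goal} by $N$ gives
\[
\Delta(x_k)\le\frac{\Phi_\alpha(\nu R)\sqrt{2h}+C\kappa^ph^{1/3}}{\sqrt N}.
\]
By (P4), $N\le k\le N+2\sum_{j\le J+1}m_j\le N(1+Ch^{-1/6})$. In particular $4^{J-1}\le k\le C4^J$, so $|h-\ell_k|\le C$. As $h,\ell_k\ge1$, we obtain
\[
\Delta(x_k)\le\frac{\Phi_\alpha(\nu R)\sqrt{2\ell_k}+C\kappa^p\ell_k^{1/3}}{\sqrt k}.
\]
The steps with $N=0$ are $k\le2m_1=8$. There $\Delta(x_k)\le LR^2/2$, which is covered by enlarging $C$.
\end{proof}

\subsection{A Matching Lower Bound}

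We construct a problem in $\mathcal P(0)$ and $d$ alternatives in $\mathcal P(R)$, one for each of $d$ time scales. At scale $j$ the method must decide whether to move along the $j$th coordinate. On the first problem it has to avoid all $d$ moves. On the $j$th alternative it has to make the $j$th move.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose the inequality fails. Then there are $\rho,\gamma\in(0,1)$ with
\begin{equation}\label{eq:contra}
c(U_0)<\gamma\nu R\rho^2,\qquad c(U_1)<\gamma\nu R(1-\rho)^2 .
\end{equation}
We work in $\R^d$ and let $d\to\infty$. All asymptotic estimates are uniform in $j\in\{1,\dots,d\}$. Put $k_0=0$, $k_j=d^{4j}$ and $s_j=\gamma\nu\sqrt{2\log d/k_j}$.

\emph{The objectives.} Let $H(u)=\int_0^u\min\{1,\max\{0,d\cdot w\}\}\,\mathrm dw$. This function is convex, vanishes for $u\le0$, and satisfies $H(u)\ge u-1/d$. Its derivative is $d$-Lipschitz with values in $[0,1]$. Writing $x^{(i)}$ for the coordinates of $x$, define
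\[
f_0(x)=\sum_{i=1}^d\rho s_iH(x^{(i)}),\qquad f_j(x)=\sum_{i\ne j}\rho s_iH(x^{(i)})+(1-\rho)s_jH(R-x^{(j)}).
\]
These functions are convex, and they are $L$-smooth for large $d$ because $ds_1\to0$. Their minimum value is $0$. The origin minimizes $f_0$, and $R$ times the $j$th basis vector minimizes $f_j$. For each function the $i$th partial derivative is at most $s_i$ in absolute value. The gradients of $f_0$ and $f_j$ differ only in coordinate $j$, and there by at most $s_j$.

\emph{The oracle.} For $i\le j$ let $\omega_{ij}=\nu(1-2/d)\,d^{-(j-i)}$. Then $s_j/\omega_{ij}=O(\sqrt{\log d}/d^2)$, which is at most $1/d$ for large $d$. At a step $k\in(k_{i-1},k_i]$, the oracle returns the coordinates $j<i$ of the gradient exactly. For each $j\ge i$ it independently returns $\pm\omega_{ij}$, with the probabilities that make the answer unbiased. After step $k_d$ it is exact. Then
\[
\|\theta_k\|\le\Big(1+\frac1d\Big)\Big(\sum_{j\ge i}\omega_{ij}^2\Big)^{1/2}\le\nu\,\frac{(1+1/d)(1-2/d)}{\sqrt{1-d^{-2}}}\le\nu ,
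\]
so Assumptions \ref{as:var} and \ref{as:sg} hold. Let $\Pr_j$ be the law of the run on $f_j$, including the internal randomness of the method.

\emph{What the bounds force.} Let $E_j=\{x_{k_j}^{(j)}\ge\rho R\}$. We have $k_j\ge d^4$ and $\ell_{k_j}\le(1+o(1))\log d$. Hence \eqref{eq:contra} gives, for large $d$,
\begin{align*}
f_0(x_{k_j})&\ge\rho s_j(\rho R-1/d)>U_0(k_j)&&\text{on }E_j,\\
f_j(x_{k_j})&\ge(1-\rho)s_j\big((1-\rho)R-1/d\big)>U_1(k_j)&&\text{off }E_j.
\end{align*}
Let $\tau$ be the first $k_j$ at which $E_j$ occurs, and $\tau=k_d$ if there is none. Applying the bound $U_0$ at $\tau$ and the bound $U_1$ at $k_j$, we get
\begin{equation}\label{eq:force}
\Pr_0\Big(\bigcup_{i\le d}E_i\Big)\le\beta,\qquad\Pr_j(E_j)\ge1-\beta .
\end{equation}
The events $D_j=E_j\setminus\bigcup_{i<j}E_i$ are disjoint. Fix $j$ with $\Pr_0(D_j)\le1/d$.

\emph{Change of measure.} For $k\le k_j$, let $\Lambda_k$ be the log-likelihood ratio of $\Pr_j$ to $\Pr_0$ for the first $k$ steps. Only coordinate $j$ of the answers contributes. At a step in $(k_{i-1},k_i]$, its sign has conditional mean $u$ under $\Pr_j$ and $u'$ under $\Pr_0$, where $|u|,|u'|\le1/d$ and $|u-u'|\le s_j/\omega_{ij}$. The increment of $\Lambda$ is $\log\frac{1\pm u}{1\pm u'}$, which is at most $2|u-u'|$ in absolute value. Its conditional mean under $\Pr_j$ is a Kullback--Leibler divergence. As a function of $u$, this divergence and its derivative vanish at $u'$, and its second derivative is $1/(1-u^2)$. So it is at most $(u-u')^2/(2(1-d^{-2}))$. The sum of $(u-u')^2$ over $(k_{i-1},k_i]$ is at most
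\[
\frac{k_is_j^2}{\omega_{ij}^2}=\frac{2\gamma^2\log d}{(1-2/d)^2}\,d^{-2(j-i)} .
\]

Summing over $i<j$ shows that the divergence of the first $k_{j-1}$ steps is $o(1)$. By Pinsker's inequality and \eqref{eq:force}, $\Pr_j(\bigcup_{i<j}E_i)\le\beta+o(1)$. Therefore
\begin{equation}\label{eq:big}
\Pr_j(D_j)\ge1-2\beta-o(1).
\end{equation}
Summing over $i\le j$ shows that, under $\Pr_j$, $\Lambda_{k_j}$ is at most $(\gamma^2+o(1))\log d$ plus a centered martingale term of variance $O(\log d)$. Since $\gamma^2<\gamma$, Chebyshev's inequality gives $\Pr_j(\Lambda_{k_j}>\gamma\log d)=o(1)$. Hence
\[
\Pr_j(D_j)\le d^\gamma\,\Pr_0(D_j)+o(1)\le d^{\gamma-1}+o(1)=o(1).
\]
This contradicts \eqref{eq:big}, because $\beta<1/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Every stopping time bound is a fixed time bound. For part 1, apply Theorem \ref{thm:lower} with $U_0=U_1$, and Theorem \ref{thm:main} with $\alpha=\nu R/4$, for which $\Phi_\alpha(\nu R)=\nu R/4$.

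In part 2, necessity is Theorem \ref{thm:lower}. For sufficiency take $\alpha=\phi(0)$. If $\nu R\le4\alpha$, then $\Phi_\alpha(\nu R)=\alpha\le\phi(R)$ by monotonicity. Otherwise $\Phi_\alpha(\nu R)=(\sqrt{\nu R}-\sqrt\alpha)^2\le\phi(R)$ by the stated condition.

In part 3, Theorem \ref{thm:lower} applies with $c(U_1)=0$ for every $R$, so $c(U_0)=\infty$.

Removing Assumption \ref{as:sg} enlarges the classes, so the lower bounds persist. The upper bounds then come from Proposition \ref{prop}.
\end{proof}

\section{Stopping time bounds based on existing results}\label{sec:existing}

The order $\sqrt{\ell_k/k}$ can be reached with known tools, and we do not claim it as a contribution. Let Assumptions \ref{as:f}--\ref{as:sg} hold. When tuned to $L,\sigma,R$, a budget $m$ and a level $\beta'$, the method of \cite{Lan}, as analyzed in \cite{Liu}, returns a point with
\[
f(\hat x)-f^*=O\left(\frac{LR^2}m+\sigma R\sqrt{\frac{1+\log(1/\beta')}m}\right)
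\]
with probability at least $1-\beta'$. Run it afresh with $m=2^j$ and $\beta'=\beta/(2j^2)$ for $j=1,2,\dots$, and report the latest output. This is the doubling argument described in \cite[Section 4]{DH}. A union bound gives the stopping time bound
\[
U(k)=O\left(\frac{LR^2}k+\sigma R\sqrt{\frac{\ell_k+\log(1/\beta)}k}\right).
\]
This construction leaves a constant fraction of the queries unused, and its leading term involves $\sigma$ rather than $\nu$. It also demands the same high confidence against two different errors: leaving a good point, and failing to leave a bad one. Lemma \ref{lem:path} shows that the second error can matter in only a few epochs, and this asymmetry is what leads to the constant $1/4$.

\section{Prior Arts}\label{sec:prior}

The closest works are \cite{FJWY}, whose setting we adopt, and \cite{LCW}. The lower bound of \cite{LCW} concerns the iterates of SGD, so it does not conflict with Theorem \ref{thm:main}. Under finite variance, Peng, Tang and Jia \cite{PTJ} show that the best time-uniform exponent of clipped SGD is $2/5$, while a running-average method attains $1/2$ up to logarithmic factors. For strongly convex or contractive problems, time-uniform bounds of order $\log\log k/k$ appear in \cite{CFW,PRS}. Aolaritei and Jordan \cite{AJ} construct stopping rules for SGD from confidence sequences. Carmon and Hinder \cite{CH} study the cost of an unknown distance at a fixed horizon.

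Several ingredients of our method are borrowed. Estimating a difference of function values by the gradient at a uniform point of the segment is a familiar device in nonsmooth optimization \cite{Zhang}. Sidford and Zhang \cite{SZ} compare candidate solutions through stochastic gradients on the segment joining them. The inner solver is weighted-average SGD for strongly convex functions \cite{LSB,HLR}, and the induction used for its clipped version follows the pattern of \cite{GDG}. Optimizing exponential super-martingales over a grid is standard for confidence sequences \cite{HRMS}. The function $\chi$ is an influence function in the style of Catoni \cite{Catoni}, and the inequality $\chi(x)\le x+x^2/6$ is due to Delyon \cite{Delyon}.

Iterated-logarithm lower bounds for sequential inference go back to Farrell \cite{Farrell}. Duchi and Haque \cite{DH} obtain such bounds for estimation by adding up testing errors over time scales, and the proof of Theorem \ref{thm:lower} uses the same idea. Its unequal treatment of the two hypotheses is in the spirit of the constrained risk inequality of Brown and Low \cite{BL}. Part 3 of Corollary \ref{cor} resembles the conflict between consistency and minimax optimality in model selection \cite{Yang}.

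\section{Conclusion}

The optimal dimension-free stopping time rate for smooth convex stochastic optimization is asymptotic to $\nu R\sqrt{\log\log\tau/(8\tau)}$, under sub-Gaussian noise and under finite variance alike. When $R$ is unknown, the best attainable leading constants are the functions $R\mapsto\Phi_\alpha(\nu R)$. We have not determined the optimal second-order term, nor the optimal constant for methods that must report their query points.

\appendix
\section{Auxiliary lemmas}\label{app}

This appendix proves two elementary lemmas and the bound for the inner solver. The arguments are standard.

\begin{lemma}\label{lem:ville}
Let $(X_i)$ be adapted to a filtration $(\mathcal G_i)$. Let $c_i$ be finite and $\mathcal G_{i-1}$-measurable, with $\E[e^{X_i}\mid\mathcal G_{i-1}]\le e^{c_i}$. For any $b>0$, with probability at least $1-e^{-b}$,
\[
\sum_{i\le N}X_i\le\sum_{i\le N}c_i+b\qquad\text{for all }N.
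\]
If $X_i\le1$ has a finite conditional second moment, one may take $c_i=\E[X_i+X_i^2\mid\mathcal G_{i-1}]$.
\end{lemma}

\begin{proof}
The process $\exp(\sum_{i\le N}(X_i-c_i))$ is a nonnegative super-martingale starting at $1$. By Ville's inequality \cite{Ville}, it ever reaches $e^b$ with probability at most $e^{-b}$. The last claim follows from $e^x\le1+x+x^2$ for $x\le1$.
\end{proof}

\begin{lemma}\label{lem:elem}
For all real $x$,
\[
e^{x-x^2/2}\le1+x+|x|^3,\qquad\chi(x)\le\log4,\qquad|\chi(x)|\le2|x|,\qquad\chi(x)\le x+x^2/6 .
\]
\end{lemma}

\begin{proof}
For $x\ge0$ the first inequality follows from $\log(1+x)\ge x-x^2/2$. For $x=-y<0$ we have $e^{y+y^2/2}\ge1+y+y^2$ and $(1+y+y^2)^{-1}\le1-y+y^3$.

With $w=x-3/2$ we have $1-x+x^2/3=1/4+w^2/3$. This gives $\chi\le\log4$ and $|\chi'|=\frac{2|w|/3}{1/4+w^2/3}\le2$. Finally, $x+x^2/6-\chi(x)$ vanishes at $0$, and its derivative $\frac{x^3/9}{1-x+x^2/3}$ has the sign of $x$.
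\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sgd}]
Write $u=u_\lambda$, $d_s=\|z_s-u\|$, $D_s=F_\lambda(z_s)-F_\lambda(u)$ and $\gamma_s=4/(\lambda w_s)\le1/(4(L+1))$. Let $\theta_s$ be the noise at step $s$ of the run. Let $\tilde\theta_s$ be the gradient estimate actually used in \eqref{eq:sgd} minus $\nabla f(z_s)$. Expectations below are conditional on the past.

If $p=2$ and $m^{1/4}<\max\{R,4L\}$, then $m$ and $\|\hat z\|$ are bounded by constants, and the claim holds surely for large $K$. We exclude this case, so any projection of $z_{s+1}$ is onto a ball containing $u$.

We have $\ip{\nabla F_\lambda(z_s)}{z_s-u}\ge D_s+\frac\lambda2d_s^2$ and $\|\nabla F_\lambda(z_s)\|^2\le2(L+1)D_s$. Expanding $d_{s+1}^2$ therefore gives
\[
\gamma_sD_s\le(1-\lambda\gamma_s)d_s^2-d_{s+1}^2-2\gamma_s\ip{\tilde\theta_s}{z_s-u}+2\gamma_s^2\|\tilde\theta_s\|^2 .
\]
Multiply by $w_s/\gamma_s=\lambda w_s^2/4$, use $w_s^2-4w_s\le w_{s-1}^2-2w_s$ and $d_1\le R$, and sum. For every $M\le m$,
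\begin{equation}\label{eq:basic}
\begin{split}
\sum_{s\le M}w_sD_s+\frac\lambda4w_M^2d_{M+1}^2\le{}&\frac{64(L+1)^2R^2}\lambda+\frac8\lambda\sum_{s\le M}\|\tilde\theta_s\|^2\\
&+\sum_{s\le M}\Big(-2w_s\ip{\tilde\theta_s}{z_s-u}-\frac\lambda2w_sd_s^2\Big).
\end{split}
\end{equation}
Since $\sum_{s\le m}w_s\ge mw_m/2$ and $F_\lambda$ is convex, it suffices to bound the right side at $M=m$ by $Cb^pw_m/\lambda$. Note that $w_m\ge m$.

\emph{The case $p=1$.} Here $\tilde\theta_s=\theta_s$. Assumption \ref{as:sg} gives $\E e^{\ip{\theta_s}{y}}\le e^{\sigma^2\|y\|^2}$ for every $y$. For $\sigma\|y\|\le1$ this follows from $e^x\le x+e^{x^2}$ and Jensen's inequality. Otherwise it follows from $2\ip{\theta_s}y\le\sigma^2\|y\|^2+\|\theta_s\|^2/\sigma^2$ and Jensen's inequality.

Let $\omega=\lambda/(8\sigma^2w_m)$. Apply Lemma \ref{lem:ville} to $X_s=-2\omega w_s\ip{\theta_s}{z_s-u}$ with $c_s=\omega\lambda w_sd_s^2/2$, and to $X_s=\|\theta_s\|^2/\sigma^2$ with $c_s=1$. With probability at least $1-2e^{-b}$, the last sum in \eqref{eq:basic} is at most $8\sigma^2w_mb/\lambda$, and $\sum_{s\le m}\|\theta_s\|^2\le\sigma^2(m+b)$. This is the required bound.

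\emph{The case $p=2$.} Now $\|\nabla f(z_s)\|\le2Lm^{1/4}\le\sqrt m/2$. Projection is nonexpansive, so $\|\tilde\theta_s\|\le\min\{\|\theta_s\|,2\sqrt m\}$. Also
\[
\|\tilde\theta_s-\theta_s\|\le\max\{0,\|\theta_s\|-\sqrt m/2\}\le\frac{\|\theta_s\|^2}{2\sqrt m},
\]
so $\|\E\tilde\theta_s\|\le\sigma^2/(2\sqrt m)$. For a constant $\Gamma$ chosen below, let $\Xi=\Gamma b\sqrt m/\lambda$ and
\[
\zeta_s=\Xi^{-1}w_s(z_s-u)\,\mathbf 1\{w_sd_s\le\Xi\}.
\]
This vector is predictable and has norm at most $1$. The variables $X_s=-\ip{\tilde\theta_s}{\zeta_s}/(2\sqrt m)$ and $X_s=\|\tilde\theta_s\|^2/(4m)$ both satisfy $X_s\le1$ and $\E[X_s+X_s^2]\le\sigma^2/(2m)$. By Lemma \ref{lem:ville}, with probability at least $1-2e^{-b}$, all partial sums of both sequences are at most $\sigma^2/2+b$. We work on this event.

If $w_sd_s\le\Xi$ for all $s\le M$, the right side of \eqref{eq:basic} is at most $C_1(1+\Gamma)b^2m/\lambda$, where $C_1$ depends only on $L,\sigma,R$. Choose $\Gamma$ with $\Gamma^2\ge16C_1(1+\Gamma)$ and $\Gamma\ge(16L+17)R$. The second condition gives $w_1d_1\le\Xi$. The first makes the right side of \eqref{eq:basic} at most $\lambda\Xi^2/16$, and hence $w_{M+1}d_{M+1}\le2w_Md_{M+1}\le\Xi$. By induction, $w_sd_s\le\Xi$ for all $s\le m$. The right side of \eqref{eq:basic} at $M=m$ is thus at most $\Gamma^2b^2m/(16\lambda)$, as required.
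\end{proof}

\end{document}
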